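# STEEPEST DESCENT-LIKE METHODS WITH RESTARTS FOR VECTOR OPTIMIZATION PROBLEMS WITH POSSIBLY CYCLIC DOMINATION STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouza and Tammer showed that the accumulation points of a steepest descent-like method for smooth vector optimization with variable Bishop–Phelps cones are stationary, assuming, among other things, that all the cones lie in one Daniell cone. For $K$-quasiconvex objectives, we remove this assumption by a restart step that searches in the objective space. Cycles of domination are allowed. For $K$-convex objectives and any continuous Bishop–Phelps structure, we give a method whose iterates either tend to infinity or converge to a nondominated-like and locally nondominated solution. If, in addition, a level set is bounded and the data are Lipschitz, with known constants, an accelerated variant finds an $\varepsilon$-stationary point with $(Cm)^{3m}+C\varepsilon^{-1/2}$ evaluations. Here $m$ is the number of objectives, and $C$ does not depend on the number of variables. For deterministic methods, the exponent $1/2$ is optimal, and no bound polynomial in $m$ and the problem constants is possible.

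**Keywords.** Bishop–Phelps cone; Full convergence; Nontransitive preference; Steepest descent-like method; Variable domination structure.

## 1. Introduction

The trade-offs that a decision maker accepts often depend on the outcome already reached. Following Yu [1], this is modelled by attaching a cone $K(y)$ to each outcome $y$; see [2] for the theory and for applications in medicine and economics. The resulting preference need not be transitive, and a chain of improvements may return to its starting point.

We consider the problem

$$K-\min F(x),\qquad x\in\mathbb R^n, \tag{VVOP}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $K(y)$ is the **Bishop–Phelps cone**

$$K(y):=\{d\in\mathbb R^m:\ \|d\|\le\langle l(y),d\rangle\}.$$

Here $\|\cdot\|$ is any norm, $\|\cdot\|_*$ is its dual norm, and $l:\mathbb R^m\to\mathbb R^m$ is continuous with $\|l(y)\|_*>1$ for all $y$. These assumptions hold throughout the paper.

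**Definition 1.1.** A point $x^*$ is

1. a *nondominated-like solution* if no $x$ satisfies $F(x^*)-F(x)\in K(F(x^*))\setminus\{0\}$;
2. a *nondominated solution* if no $x$ satisfies $F(x^*)-F(x)\in K(F(x))\setminus\{0\}$;
3. a *locally nondominated solution* if the condition in 2 holds among the points $x$ with $F(x)$ in some neighborhood of $F(x^*)$;
4. *stationary* if no $d$ satisfies $\nabla F(x^*)d\in-\operatorname{int}K(F(x^*))$.

The steepest descent method for a fixed cone [3, 4] was carried over to variable cones by Bello Cruz and Bouza Allende [5, 6] and by Bouza and Tammer [7]. The main result of [7], Theorem 4.1, states that the accumulation points of its Algorithm A are stationary. Besides Lipschitz and boundedness conditions, it requires all $K(F(x))$ to lie in a Daniell cone. In particular,

$$\bigcup_{x}K(F(x))\ \text{ is contained in a pointed convex cone }\mathscr K. \tag{1.1}$$

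The same condition is used in [6, Theorem 4.3]. The convex version, [7, Theorem 4.2], adds boundedness of the iterates when

$$T:=\{x:\ F(x^k)-F(x)\in K(F(x^k))\text{ for all }k\}\neq\emptyset. \tag{1.2}$$

Convergence of the whole sequence is left open in [7, Remark 4.1]. Related methods for preference relations [8] and for nonmonotone variational inequalities [9] also need additional structure, such as a solution of the dual problem in [9].

Condition (1.1) excludes every cycle of domination, and Algorithm A can fail without it (Example 5.1). We modify the method and prove the following results.

- With a memory and a restart step, all accumulation points are stationary if (1.1) holds **or** $F$ is $K$-quasiconvex. No Lipschitz or boundedness condition is needed (Theorem 4.1).
- For $K$-convex $F$, a second method generates a sequence that either tends to infinity or **converges to a solution** in the senses 1 and 3 of Definition 1.1. Nothing further is assumed about $K$. A bounded level set excludes the first alternative, and so does (1.2) with suitable step sizes (Theorem 4.2).
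- For $K$-convex $F$ with a bounded level set and Lipschitz data, with known constants, an accelerated variant has the order $\varepsilon^{-1/2}$ of scalar convex optimization. Cycles cost only an **additive term independent of $n$ and $\varepsilon$** (Theorem 4.3).

Several ideas are borrowed. That convexity can replace transitivity in existence theorems is due to Sonnenschein [10], and our restart step adapts the fixed-point argument of Fan and Browder [11, 12]. Working on the convex hull of stored points comes from simplicial decomposition [13], and our compactness arguments resemble those for cutting planes [14]. Grid search over a low-dimensional aggregate was used for games in [15]. The acceleration follows [16, 17, 18, 19]. The main new point is that the dual cones have enough interior to make finitely many restarts of fixed accuracy sufficient. What remains after them is a single scalar minimization.

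Section 2 collects basic facts, and Section 3 presents the algorithms. Their convergence is proved in Section 4. Section 5 contains examples and lower bounds.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed Euclidean ball, and $\nabla F(x)$ for the $m\times n$ Jacobian. Let $B_*$ be the closed unit ball of $\|\cdot\|_*$. Put

$$W(y):=l(y)+B_*,\qquad \chi(y,d):=\langle l(y),d\rangle-\|d\|=\min_{p\in W(y)}\langle p,d\rangle .$$

Functionals of this type were studied in [20]. The function $\chi$ is continuous, and it is concave and positively homogeneous in $d$. Since $\|l(y)\|_*>1$, we have $0\notin W(y)$ and

$$K(y)=\{d:\chi(y,d)\ge0\},\qquad \operatorname{int}K(y)=\{d:\chi(y,d)>0\}.$$

The direction used in [7] is the unique solution $v(x)$ of

$$\min_{v\in\mathbb R^n}\ \langle l(F(x)),\nabla F(x)v\rangle+\|\nabla F(x)v\|+\tfrac12|v|^2. \tag{2.1}$$

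We call $x$ *$\varepsilon$-stationary* if $|v(x)|\le\varepsilon$. The following facts are standard.

**Proposition 2.1.** *We have $v(x)=-\nabla F(x)^Tp$, where $p$ minimizes $|\nabla F(x)^Tp|$ over $W(F(x))$, and*

$$\chi(F(x),-\nabla F(x)v(x))=|v(x)|^2. \tag{2.2}$$

*The map $v$ is continuous, and $x$ is stationary if and only if $v(x)=0$.*

*Proof.* Take such a $p$ and put $v=-\nabla F(x)^Tp$. The optimality of $p$ gives $\langle p',-\nabla F(x)v\rangle\ge|v|^2$ for all $p'\in W(F(x))$, with equality at $p$. So $v$ satisfies (2.2), and the objective in (2.1) equals $-|v|^2/2$ at $v$. At any $d$ it is at least $-\langle v,d\rangle+|d|^2/2\ge-|v|^2/2$. Hence $v=v(x)$.

The map $v$ is locally bounded. If $x^k\to x$, every accumulation point of $\{v(x^k)\}$ solves (2.1) at $x$, so $v$ is continuous. If $v(x)\ne0$, then $x$ is not stationary by (2.2). If $v(x)=0$, then $\nabla F(x)^Tp=0$. Since $p$ is positive on $\operatorname{int}K(F(x))$, the point $x$ is stationary. □

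**Definition 2.1.** (i) As in [7], $F$ is *$K$-convex* if, for all $x,z$ and $\lambda\in[0,1]$, the point $x_\lambda=\lambda z+(1-\lambda)x$ satisfies

$$\lambda F(z)+(1-\lambda)F(x)-F(x_\lambda)\in K(F(x_\lambda)).$$

(ii) A continuous function $\varphi:\mathbb R^m\times\mathbb R^m\to\mathbb R$ is *admissible* if $\min_{z\in Z}\varphi(F(x),F(z))\le0$ whenever $Z\subset\mathbb R^n$ is finite and $x\in\operatorname{conv}Z$.

(iii) $F$ is *$K$-quasiconvex* if $\varphi_K(y,y'):=\chi(y,y-y')$ is admissible. This means that no $x$ lies in the convex hull of $\{z:F(x)-F(z)\in\operatorname{int}K(F(x))\}$.

**Proposition 2.2.** *Let $F$ be $K$-convex. Then*

$$\langle p,F(z)-F(x)\rangle\ge\langle\nabla F(x)^Tp,z-x\rangle\qquad\text{for all }x,z\in\mathbb R^n,\ p\in W(F(x)). \tag{2.3}$$

*For every continuous selection $w(y)\in W(y)$, the function $\varphi_w(y,y'):=\langle w(y),y-y'\rangle$ is admissible. In particular, $F$ is $K$-quasiconvex.*

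*Proof.* Divide the inclusion in Definition 2.1(i) by $\lambda$ and let $\lambda\downarrow0$. By continuity of $\chi$, we obtain $F(z)-F(x)-\nabla F(x)(z-x)\in K(F(x))$, which gives (2.3). If $x=\sum\rho_zz$ is a convex combination, then (2.3) yields $\sum\rho_z\varphi_w(F(x),F(z))\le0$. Finally, $\varphi_K\le\varphi_w$, and $w=l$ is a continuous selection. □

The weights allowed in (2.3) depend on $x$. We never assume that a weighted sum $\langle p,F\rangle$ is convex on $\mathbb R^n$.

Fix a starting point $x^0$ and a tolerance $\eta\in(0,1]$. Put $y^0:=F(x^0)$ and

$$g(y):=\|y-y^0\|+\langle l(y),y-y^0\rangle,\qquad \mathcal L_t:=\{x:\ g(F(x))\le t\}.$$

The set $\mathcal L_0$ consists of the points $x$ with $F(x^0)\in F(x)+K(F(x))$. Thus the level set $\mathcal L_\eta$ consists of the points that dominate $x^0$ up to the tolerance $\eta$.

Let $P$ be the Euclidean projection onto $B_*$, and let $b:=\max_{p\in B_*}|p|$. From now on,

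$$w(y):=l(y)+\frac{\|y-y^0\|}{\|y-y^0\|+\eta/8}\,P\Big(\frac{2b^2}{\eta}(y-y^0)\Big),\qquad \kappa(y):=\|w(y)-l(y)\|_*. \tag{2.4}$$

**Lemma 2.1.** *The map $w$ is continuous, and every $y$ satisfies $\kappa(y)<1$ and $g(y)\le\varphi_w(y,y^0)+\eta/4$.*

*Proof.* Only the last claim needs an argument. Let $d=y-y^0$ and $p=P(2b^2d/\eta)$. For $p'\in B_*$, the projection inequality gives

$$\langle d,p'-p\rangle\le\frac{\eta}{2b^2}\langle p,p'-p\rangle\le\frac{\eta}{2b^2}\big(b|p|-|p|^2\big)\le\frac\eta8 .$$

Hence $\|d\|-\eta/8\le\langle p,d\rangle\le\|d\|$. Multiplication by the scalar factor in (2.4) lowers $\langle p,d\rangle$ by at most $\eta/8$. □

## 3. Steepest Descent-like Methods with Restarts

Both algorithms store a finite set $Z$ of points. A restart looks for a point on which no member of $Z$ improves by more than $\delta$.

**Procedure Restart$(Z,\varphi,\delta)$.** Put $\nu:=1+\ln(\#Z)$. For $y\in\mathbb R^m$ and $z\in Z$, define

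$$A(y):=\max_{z\in Z}\varphi(y,F(z)),\qquad \theta_z(y):=\max\Big\{0,\ 1-\frac2\delta\big(A(y)-\varphi(y,F(z))\big)\Big\},$$

$$\Phi(y):=\frac{\sum_{z\in Z}\theta_z(y)^\nu\,z}{\sum_{z\in Z}\theta_z(y)^\nu}.$$

For $i=0,1,2,\dots$, test the points $y\in y^0+2^{-i}\mathbb Z^m$ with $|y-y^0|_\infty\le2^i$. Return the first $x=\Phi(y)$ for which $A(F(x))\le\delta$.

**Proposition 3.1.** *Let $\varphi$ be admissible and $\delta>0$. Then $F\circ\Phi$ has a fixed point $\bar y$, and $A(\bar y)<\delta/2$. After finitely many tests, the procedure returns $x\in\operatorname{conv}Z$ with*

$$\varphi(F(x),F(z))\le\delta\qquad\text{for all }z\in Z. \tag{3.1}$$

*Proof.* Since $\max_z\theta_z(y)=1$, the map $\Phi$ is well defined and continuous. So $F\circ\Phi$ maps $\mathbb R^m$ continuously into the compact set $F(\operatorname{conv}Z)$. Brouwer's theorem, applied on a ball containing this set, gives a fixed point $\bar y$.

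The point $\Phi(\bar y)$ has value $\bar y$. It lies in the convex hull of those $z$ with $\varphi(\bar y,F(z))>A(\bar y)-\delta/2$. By admissibility, one of them has $\varphi(\bar y,F(z))\le0$. Hence $A(F(\Phi(\bar y)))=A(\bar y)<\delta/2$. By continuity, every $y$ near $\bar y$ passes the test, and the grids eventually contain such a point. □

The first algorithm adds a memory to Algorithm A of [7].

**Algorithm B.**

*Initialization:* Take $x^0$, $\sigma\in(0,1)$, and positive numbers $\delta_k\to0$.

*Iterative step:* Compute $v^k=v(x^k)$, and stop if $v^k=0$. Otherwise, let $\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with

$$F(x^k)+\sigma\gamma\nabla F(x^k)v^k-F(x^k+\gamma v^k)\in K(F(x^k+\gamma v^k))\cap K(F(x^k)). \tag{3.2}$$

Put $z^k:=x^k+\gamma_kv^k$. If $\varphi_K(F(z^k),F(z^j))\le\delta_k$ for all $j\le k$, set $x^{k+1}:=z^k$. Otherwise, set

$$x^{k+1}:=\text{Restart}(\{z^0,\dots,z^k\},\varphi_K,\delta_k).$$

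Apart from the restarts, the only change from Algorithm A is the second cone in (3.2), which is the cone used in [6].

**Proposition 3.2.** *If $\bar x$ is not stationary, there is $\bar\gamma\in(0,1]$ such that (3.2) holds for all $\gamma\in(0,\bar\gamma]$ whenever $x^k$ is close enough to $\bar x$.*

*Proof.* As $(x^k,\gamma)\to(\bar x,0)$, the vector in (3.2), divided by $\gamma$, tends to $-(1-\sigma)\nabla F(\bar x)v(\bar x)$. The base points of both cones tend to $F(\bar x)$. The claim follows from (2.2) and the continuity of $\chi$. □

The second algorithm is designed for $K$-convex $F$. It proceeds in *runs*, and each run is the steepest descent method for one scalar function. If run $j$ starts at a point with value $y_j$, we put $w_j:=w(y_j)$ and

$$h_j(x):=\langle w_j,F(x)-y_j\rangle+\tfrac12|F(x)-y_j|^2,\qquad p_j(y):=w_j+y-y_j,$$

$$U_j:=\Big\{y:\ |y-y_j|\le1,\quad g(y)\le\eta,\quad \|p_j(y)-l(y)\|_*\le\frac{1+\kappa(y_j)}2\Big\}.$$

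Thus $\nabla h_j(x)=\nabla F(x)^Tp_j(F(x))$ and $h_j\ge-|w_j|^2/2$. A step bound $\alpha_j\in(0,1]$ is chosen at the start of run $j$.

**Algorithm C.**

*Initialization:* Take $x^0$. Set $j=1$, $y_1=y^0$, $Z=\{x^0\}$, and $\delta_1=\eta/4$.

*Iterative step:* Stop if $\nabla h_j(x^k)=0$. Otherwise, start from $\gamma=\min\{\alpha_j,1/|\nabla h_j(x^k)|\}$ and halve $\gamma$ until $z:=x^k-\gamma\nabla h_j(x^k)$ satisfies

$$h_j(z)\le h_j(x^k)-\tfrac\gamma2|\nabla h_j(x^k)|^2. \tag{3.3}$$

Call this step size $\gamma_k$. If $F(z)\in U_j$, set $x^{k+1}:=z$. Otherwise, add $z_j:=z$ to $Z$ and set

$$\mu_j:=\varphi_w(y_j,F(z_j)),\qquad \delta_{j+1}:=\min\{\delta_j,\mu_j/2\},\qquad x^{k+1}:=\text{Restart}(Z,\varphi_w,\delta_{j+1}).$$

In this case, run $j+1$ starts at $x^{k+1}$, with $y_{j+1}:=F(x^{k+1})$.

**Proposition 3.3.** *Let $F$ be $K$-convex. Then Algorithm C is well defined, and the following hold.*

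(i) *We have $g(y_j)\le\eta/2$, and every iterate of run $j$ has its value in $U_j$.*

(ii) *If $p_j(F(x))\in W(F(x))$, in particular if $F(x)\in U_j$, then $|v(x)|\le|\nabla h_j(x)|$ and*

$$h_j(z)\ge h_j(x)+\langle\nabla h_j(x),z-x\rangle+\tfrac12|F(z)-F(x)|^2\qquad\text{for all }z\in\mathbb R^n. \tag{3.4}$$

(iii) *For any two runs $j<j'$, we have $|F(z_j)-y_j|\le2|w_j|$ and*

$$\varphi_w(y_j,F(z_j))-\varphi_w(y_{j'},F(z_j))\ \ge\ \frac{\mu_j}2\ >\ \frac14|F(z_j)-y_j|^2. \tag{3.5}$$

*Proof.* The line search is finite because $h_j$ is continuously differentiable. The function $h_j$ vanishes at the start of run $j$ and decreases at each step. So $h_j(z_j)<0$, that is, $\mu_j>\frac12|F(z_j)-y_j|^2$. This gives $\delta_{j+1}>0$ and $|F(z_j)-y_j|\le2|w_j|$. The restart terminates by Propositions 2.2 and 3.1.

For $j'>j$, (3.1) gives $\varphi_w(y_{j'},F(z_j))\le\delta_{j'}\le\mu_j/2$, which proves (iii). Since $x^0\in Z$, we also have $\varphi_w(y_j,y^0)\le\eta/4$. Lemma 2.1 gives $g(y_j)\le\eta/2$. Hence $y_j\in U_j$, and (i) follows. Finally,

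$$h_j(z)-h_j(x)=\langle p_j(F(x)),F(z)-F(x)\rangle+\tfrac12|F(z)-F(x)|^2,$$

so (ii) follows from (2.3) and Proposition 2.1. □

## 4. Convergence of the Methods

If an algorithm stops, we regard its sequence as constant from that point on. We treat the general case first and the convex case afterwards.

**Theorem 4.1.** *Suppose that (1.1) holds or that $F$ is $K$-quasiconvex. Then Algorithm B is well defined, and every accumulation point of its sequence is stationary. Under (1.1), no restart occurs.*

*Proof.* The line search is finite by Proposition 3.2. By (3.2), (2.2), and the superadditivity of $\chi(F(x^k),\cdot)$,

$$\varphi_K(F(x^k),F(z^k))\ge\sigma\gamma_k|v^k|^2. \tag{4.1}$$

Assume (1.1), and suppose that no restart has occurred before step $k$. By (4.1), $F(z^j)-F(z^k)\in\mathscr K$ for all $j\le k$. Since $\mathscr K$ is pointed, $F(z^k)-F(z^j)\notin\operatorname{int}K(F(z^k))$. So $z^k$ is accepted, and by induction no restart occurs. If instead $F$ is $K$-quasiconvex, all restarts terminate by Proposition 3.1. In both cases,

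$$\varphi_K(F(x^k),F(z^j))\le\delta_{k-1}\qquad\text{for all }j<k. \tag{4.2}$$

Suppose that $x^{k_i}\to\bar x$ and $v(\bar x)\ne0$. By Proposition 3.2, $\gamma_{k_i}\ge\bar\gamma/2$ for large $i$. Passing to a subsequence, we may assume that $z^{k_i}\to\bar z$. Then (4.1) gives $\varphi_K(F(\bar x),F(\bar z))>0$. On the other hand, (4.2) with $k=k_{i+1}$ and $j=k_i$ gives $\varphi_K(F(\bar x),F(\bar z))\le0$, a contradiction. □

The next theorem is our main result.

**Theorem 4.2.** *Let $F$ be $K$-convex, and let $\{x^k\}$ be generated by Algorithm C. Then $\{x^k\}\subset\mathcal L_\eta$, and exactly one of the following holds.*

(I) *$|x^k|\to\infty$.*

(II) *There are finitely many restarts, the whole sequence converges to a point $x^*$, and there is $p^*$ with*

$$\nabla F(x^*)^Tp^*=0,\qquad\|p^*-l(F(x^*))\|_*<1. \tag{4.3}$$

*In case* (II), *$x^*$ is stationary, nondominated-like, and locally nondominated. It is nondominated if $l$ is monotone, that is, if $\langle l(y)-l(y'),y-y'\rangle\ge0$ for all $y,y'$.*

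*Case* (II) *occurs under either of the following conditions:*

(a) *$\mathcal L_\eta$ is bounded;*

(b) *the generated sequence satisfies (1.2), and $\sum_j\alpha_j|w_j|^2<\infty$.*

The summability in (b) can always be arranged by taking $\alpha_j=j^{-2}(1+|w_j|^2)^{-1}$.

*Proof.* The inclusion $\{x^k\}\subset\mathcal L_\eta$ follows from Proposition 3.3(i).

*Step 1: infinitely many restarts imply* (I). Suppose that there are infinitely many runs and that $y_j\to\bar y$ along an infinite index set $I$. Then $g(\bar y)\le\eta/2$ and $\kappa(\bar y)<1$. The three functions

$$|y-y'|-1,\qquad g(y)-\eta,\qquad\|w(y')+y-y'-l(y)\|_*-\frac{1+\kappa(y')}2$$

are continuous in $(y,y')$ and negative at $(\bar y,\bar y)$. Hence there is $r>0$ with $B(y_j,r)\subset U_j$ for all large $j\in I$. As $F(z_j)\notin U_j$, the left side of (3.5) exceeds $r^2/4$ for all large $j<j'$ in $I$.

By Proposition 3.3(iii), the points $F(z_j)$, $j\in I$, are bounded. Since $\varphi_w$ is uniformly continuous on bounded sets, the left side of (3.5) tends to zero as $j,j'\to\infty$ in $I$. This contradiction shows that $|y_j|\to\infty$. During run $j$ we have $|F(x^k)-y_j|\le1$. So $|F(x^k)|\to\infty$, and (I) follows.

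*Step 2: convergence.* Suppose that (I) fails. Then $\{x^k\}$ has an accumulation point $x^*$, and by Step 1 there is a last run $j$. Write $h=h_j$, and consider only indices $k$ in this run. Since $h$ is bounded below, (3.3) gives

$$\sum_k\gamma_k|\nabla h(x^k)|^2<\infty. \tag{4.4}$$

If $\nabla h(x^*)\neq0$, continuity of $\nabla h$ bounds $\gamma_k$ away from zero for $x^k$ near $x^*$, contradicting (4.4). Hence $\nabla h(x^*)=0$.

We have $h(x^*)\le h(x^k)$, so (3.4) yields $\langle\nabla h(x^k),x^k-x^*\rangle\ge0$. Therefore

$$|x^{k+1}-x^*|^2\le|x^k-x^*|^2+\gamma_k^2|\nabla h(x^k)|^2.$$

The last terms are summable, and a subsequence tends to $x^*$. Hence $x^k\to x^*$; this is the quasi-Fejér argument of [21]. Since $U_j$ is closed, $y^*:=F(x^*)$ belongs to $U_j$, and $p^*:=p_j(y^*)$ satisfies (4.3).

*Step 3: optimality.* The point $x^*$ is stationary by Proposition 2.1. Let $y=F(x)\ne y^*$. By (2.3), $\langle p^*,y^*-y\rangle\le0$. Thus, for every $y'$,

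$$\chi(y',y^*-y)\le\big(\|l(y')-p^*\|_*-1\big)\|y^*-y\|.$$

The right side is negative for $y'$ in a neighborhood of $y^*$ that does not depend on $y$. Taking $y'=y^*$ shows that $x^*$ is nondominated-like. Taking $y'=y$, for $y$ in that neighborhood, shows that $x^*$ is locally nondominated. If $l$ is monotone, then $\chi(y,y^*-y)\le\chi(y^*,y^*-y)<0$, so $x^*$ is nondominated.

*Step 4: boundedness.* Condition (a) clearly excludes (I). Assume (b) and take $\hat x\in T$. For an iterate $x^k$ of run $j$, (2.3) gives

$$\langle\nabla h_j(x^k),x^k-\hat x\rangle\ge\langle p_j(F(x^k)),F(x^k)-F(\hat x)\rangle\ge0.$$

So the gradient step from $x^k$ increases the squared distance to $\hat x$ by at most $\gamma_k^2|\nabla h_j(x^k)|^2$. By (3.3) and $h_j\ge-|w_j|^2/2$, these amounts sum to at most $\alpha_j|w_j|^2$ over run $j$, including the step to $z_j$. A restart returns a convex combination of earlier points, so it does not increase the largest distance reached so far. Hence

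$$|x^k-\hat x|^2\le|x^0-\hat x|^2+\sum_j\alpha_j|w_j|^2$$

for all $k$, and (I) is excluded. □

We now estimate the cost. An *evaluation* is the computation of $(F,\nabla F)$, or of $l$, at one point. We use the following hypothesis, with constants $R,M\ge1$.

**(H)** We have $\mathcal L_{2\eta}\subset B(x^0,R)$ and $M^{-1}|d|\le\|d\|\le M|d|$ for all $d$. On $X:=B(x^0,R+1)$, the Jacobian $\nabla F$ is bounded by $M$ and $M$-Lipschitz in the Euclidean operator norm. On $Y:=B(y^0,M(R+1)+1)$, the map $l$ is bounded by $M$ and $M$-Lipschitz in the Euclidean norm.

**Theorem 4.3.** *Let $F$ be $K$-convex, assume* (H), *and take $\alpha_j=1$. There is a constant $C$, depending only on $R$, $M$, and $\eta$, such that the following hold for every $\varepsilon>0$.*

(i) *Algorithm C has at most $C^m$ runs. Within $(Cm)^{3m}+C^m/\varepsilon$ evaluations, it reaches an iterate $x^k$, in some run $j$, with $|v(x^k)|\le|\nabla h_j(x^k)|\le\varepsilon$.*

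(ii) *If $R$ and $M$ are known, Algorithm C followed by two passes of the momentum iteration (4.6) below finds an $\varepsilon$-stationary point within*

$$(Cm)^{3m}+C\varepsilon^{-1/2}$$

*evaluations.*

*Proof of* (i). The letter $C$ denotes constants that depend only on $R,M,\eta$ and may change from line to line. All iterates lie in $B(x^0,R)$, and all trial steps have length at most $1$. Hence $Z\subset X$. Also, $B(y,1)\subset Y$ for every $y\in F(X)$.

By (2.4), $1-\kappa\ge1/C$ on $Y$. The maps $w$, $g$, $p_j-l$, and $\varphi_w(\cdot,y')$ for $y'\in Y$ are bounded by $C$ and $C$-Lipschitz on $Y$. Consequently, there are $r\in(0,1]$ and $L\ge1$, depending only on $R,M,\eta$, with the following properties:

- moving $y$ by at most $r$ within $Y$ changes $g(y)$ by at most $\eta/2$, and changes $\|p_j(y)-l(y)\|_*$ by at most $(1-\kappa(y_j))/2$;
- each $\nabla h_j$ is bounded by $L$ and $L$-Lipschitz on $X$.

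*Number of runs.* The first property gives $B(y_j,r)\subset U_j$, so $|F(z_j)-y_j|>r$. By (3.5), the points $y_j\in Y$ are at mutual distance at least $1/C$. Comparing volumes shows that there are at most $C^m$ of them. Moreover, $\delta_j\ge\min\{\eta,r^2\}/4$, and $\nu\le Cm$ in every restart.

*Cost of a restart.* The functions $A$ and $\theta_z$ are $C$-Lipschitz on $Y$. Since $\sum_z\theta_z^\nu\ge1$, Hölder's inequality gives

$$\sum_z\theta_z^{\nu-1}\le(\#Z)^{1/\nu}\Big(\sum_z\theta_z^\nu\Big)^{1-1/\nu}\le e\sum_z\theta_z^\nu.$$

Along a unit-speed segment in $Y$, we therefore have $\sum_z|(\theta_z^\nu)'|\le C\nu\sum_z\theta_z^\nu$ almost everywhere. As $Z\subset X$, the map $\Phi$ is $C\nu$-Lipschitz on $Y$, and so is $A\circ F\circ\Phi$.

By Proposition 3.1, every point within distance $1/(Cm)$ of the fixed point $\bar y\in F(X)$ passes the test. The search thus ends at a level $i$ with $2^i\le Cm^{3/2}$. Level $i$ has $(2\cdot4^i+1)^m$ points, and each test takes three evaluations. All restarts together therefore cost at most $(Cm)^{3m}$ evaluations.

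*Length of a run.* Condition (3.3) holds for $\gamma\le1/L$, and the first trial step is at least $1/L$. So $\gamma_k\ge1/(2L)$, and each line search takes at most $C$ evaluations.

Suppose that a run begins with iterates $\xi_0,\dots,\xi_{2N}$, all satisfying $|\nabla h_j(\xi_i)|>\varepsilon$. Put $\Delta_i=h_j(\xi_i)-h_j(\xi_{2N})$. By (3.4), $\Delta_i\le2R|\nabla h_j(\xi_i)|$. Hence

$$\Delta_i-\Delta_{i+1}\ge\frac{|\nabla h_j(\xi_i)|^2}{4L}\ge\frac{\Delta_i^2}{16LR^2}.$$

It follows that $1/\Delta_{i+1}-1/\Delta_i\ge1/(16LR^2)$ for $i<N$, so $\Delta_N\le16LR^2/N$. The last $N$ steps give $\Delta_N\ge N\varepsilon^2/(4L)$. Thus $N\le8LR/\varepsilon$. Adding over the runs proves (i).

*Proof of* (ii). Choose $\varepsilon_0>0$, depending only on $R,M,\eta$, such that

$$(2R+1)\varepsilon_0\le r^2/4,\qquad 2\sqrt{LR\varepsilon_0}\le r^2/4. \tag{4.5}$$

Stop Algorithm C at the first iterate $\bar x$, in some run $j$, with $|\nabla h_j(\bar x)|\le\varepsilon_0$. By (i), this takes at most $(Cm)^{3m}$ evaluations. Write $h=h_j$.

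We now use Nesterov's method [16], followed by a variant of the gradient-reducing methods of Kim and Fessler [17] and Lee, Park, and Ryu [18]. Concatenating two such methods was suggested in [19]. Since $h$ need not be convex, we give the estimates in full.

*Step 1: a region where (3.4) holds.* Let $S:=\{x\in X:h(x)\le h(\bar x)+r^2/4\}$. For $x\in S$, inequality (3.4) at $\bar x$ gives

$$\tfrac12|F(x)-F(\bar x)|^2\le r^2/4+(2R+1)\varepsilon_0\le r^2/2.$$

Since $F(\bar x)\in U_j$, the choice of $r$ yields $g(F(x))\le2\eta$ and $p_j(F(x))\in W(F(x))$. Hence $S\subset B(x^0,R)$, and Proposition 3.3(ii) applies at every point of $S$.

Let $\hat x$ minimize $h$ over $X$, and put $\hat h=h(\hat x)$. Then $\hat x\in S$, and $h(\bar x)-\hat h\le2R\varepsilon_0$ by (3.4).

*Step 2: momentum steps stay in $S$.* Take $\xi_{-1}=\xi_0\in X$ with $h(\xi_0)\le h(\bar x)$, and any $\beta_i\in[0,1]$. Define

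$$q_i=\xi_i+\beta_i(\xi_i-\xi_{i-1}),\qquad \xi_{i+1}=q_i-\tfrac1L\nabla h(q_i), \tag{4.6}$$

and put $D_i=|\xi_i-\xi_{i-1}|^2$. We show by induction that $\xi_i\in S$ and $h(\xi_i)+\frac L2D_i\le h(\bar x)$.

This is clear for $i=0$. If it holds for $i$, then $L\sqrt{D_i}\le2\sqrt{LR\varepsilon_0}\le r^2/4$ by (4.5). So $q_i\in X$ and $h(q_i)\le h(\xi_i)+r^2/4$. Thus $q_i\in S$, and consequently $\xi_{i+1}\in X$. The Lipschitz continuity of $\nabla h$ gives $h(\xi_{i+1})\le h(q_i)-|\nabla h(q_i)|^2/(2L)$. Together with (3.4) at $q_i$, this yields

$$h(\xi_{i+1})+\tfrac L2|\xi_{i+1}-x|^2\le h(x)+\tfrac L2|q_i-x|^2\qquad\text{for all }x\in\mathbb R^n. \tag{4.7}$$

Taking $x=\xi_i$ completes the induction.

*Step 3: the first pass.* Fix $N\ge1$. Start (4.6) at $\bar x$, with $\beta_0=0$ and $\beta_i=(i-1)/(i+2)$ for $i\ge1$. Put $u_i=\xi_i+\frac{i-1}2(\xi_i-\xi_{i-1})$. Adding (4.7) at $x=\xi_i$ and at $x=\hat x$, with weights $i(i+2)$ and $2(i+2)$, gives

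$$(i+2)^2\big(h(\xi_{i+1})-\hat h\big)+2L|u_{i+1}-\hat x|^2\le i(i+2)\big(h(\xi_i)-\hat h\big)+2L|u_i-\hat x|^2.$$

Since $i(i+2)\le(i+1)^2$ and $|u_0-\hat x|\le2R$, we obtain

$$h(\xi_N)-\hat h\le8LR^2/N^2. \tag{4.8}$$

*Step 4: the second pass.* Start (4.6) again from the point in (4.8), now renamed $\xi_0$. Use

$$t_i=1+\sqrt{N+2-i}+\frac{N+2-i}2\quad(0\le i\le N+1),\qquad \beta_i=\frac{t_{i+1}-1}{t_i}\in(0,1)\quad(0\le i\le N).$$

Put $f_i=\frac2L\big(h(\xi_i)-h(\xi_{N+1})\big)$ and $E_i=|\xi_i-\xi_{N+1}|^2$. By (4.8), $f_0\le16R^2/N^2$. Inequality (4.7) at $x=\xi_i$ and at $x=\xi_{N+1}$ reads

$$f_{i+1}-f_i\le\beta_i^2D_i-D_{i+1},$$

$$f_{i+1}\le(E_i-E_{i+1})-\beta_i(E_{i-1}-E_i)+\beta_i(1+\beta_i)D_i.$$

Let $a_0=1$, $a_i=a_{i-1}t_i/(t_i-1)$, and $b_i=a_{i+1}-a_i>0$. Then $b_i\beta_i=a_i/t_i=b_{i-1}$ for $i\ge1$. Multiply the two inequalities by $a_i$ and $b_i$, respectively, and sum over $0\le i\le N$. The terms in $f$ and $E$ telescope. Using $D_0=f_{N+1}=E_{N+1}=0$, $E_{-1}=E_0$, and $E_N=D_{N+1}$, we get

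$$f_0\ge\sum_{i=1}^Nc_iD_i+(a_N-b_N)D_{N+1},$$

where

$$c_i=a_{i-1}-a_i\beta_i^2-b_{i-1}(1+\beta_i)=\frac{a_i}{t_i^2}\Big[(t_i-1)^2-\big(t_{i+1}-\tfrac12\big)^2-\tfrac34\Big].$$

With $s=N+1-i$, we have

$$(t_i-1)-\big(t_{i+1}-\tfrac12\big)=\sqrt{s+1}-\sqrt s,\qquad 2t_{i+1}-1=(1+\sqrt s)^2\ge\sqrt{s+1}+\sqrt s.$$

So the difference of the two squares is at least $1$, and $c_i\ge a_i/(4t_i^2)$. Since $t_N<4$ and $a_N-b_N=a_N/3$, it follows that $D_N+D_{N+1}\le64f_0/a_N$. Moreover,

$$\ln a_N\ge\sum_{i=1}^N\frac1{t_i}=\sum_{s=2}^{N+1}\frac1{1+\sqrt s+s/2}\ge2\ln N-O(1),$$

because the last summand is $2/s-O(s^{-3/2})$. Hence, for an absolute constant $c$,

$$|v(q_N)|\le|\nabla h(q_N)|=L|q_N-\xi_{N+1}|\le L\big(\sqrt{D_N}+\sqrt{D_{N+1}}\big)\le\frac{cLR}{N^2}.$$

The two passes take $2N+1$ evaluations. Choosing $N=\lceil\sqrt{cLR/\varepsilon}\,\rceil$ proves (ii). □

## 5. Illustrative Examples

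The first example shows that Algorithm A can fail on a problem covered by our theorems. It also shows that the word "locally" cannot be dropped from Theorem 4.2.

**Example 5.1.** Let $n=2$, $m=3$, and $\tau=1/250$, and use the Euclidean norm. Put

$$Q(x)=(|x|^2-2)x+(-x_2,x_1),\qquad F(x)=\tau\big(x,\tfrac12|x|^2\big),$$

$$l(y)=10\,\big(Q(a)-a,\ 1\big),\qquad\text{where } a=(y_1,y_2)/\tau.$$

Every cone contains $(0,0,1)$, so $F$ is $K$-convex. Since $g(F(x))\ge10\tau|x|^4-O(|x|^3)$ as $|x|\to\infty$, all level sets are bounded. Hence Algorithm C converges from every starting point.

By Proposition 2.1, $v(x)=-\tau(10Q(x)+e(x))$ with $|e(x)|\le\sqrt{1+|x|^2}$. As $|Q(x)|\ge|x|$, every stationary point satisfies $|x|\le1/\sqrt{99}$. On the annulus $1\le|x|\le2$, we have $|v(x)|\le21\sqrt5\,\tau<0.2$, and

$$\langle v(x),x\rangle>0\ \text{ if }|x|\le1.2,\qquad 2\langle v(x),x\rangle+|v(x)|^2\le(-70+9)\tau<0\ \text{ if }|x|\ge1.8.$$

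So every step $x\mapsto x+\gamma v(x)$ with $\gamma\in(0,1]$ maps the annulus into itself. Started there, Algorithm A generates a bounded sequence with no stationary accumulation point.

Finally, let $x^*$ be stationary, let $|x|=1$, and put $d=F(x^*)-F(x)$. Then

$$\langle l(F(x)),d\rangle\ge10\tau\big(\tfrac32-\sqrt5\,|x^*|\big)>2\tau>|d|,$$

so $x$ dominates $x^*$. Nondominated solutions are stationary [7, Proposition 2.2], so this problem has none.

Without convexity, bounded level sets do not even guarantee a stationary point.

**Example 5.2.** With the Euclidean norm, let

$$F(x)=\big(\cos x,\ \sin x,\ \sqrt{1+x^2}\big),\qquad l(y)=2\big(-y_2,\ y_1,\ 1-y_1^2-y_2^2\big).$$

Then $|l|\ge\sqrt3$ everywhere, and $g(F(x))\ge|F(x)-y^0|-2\to\infty$ as $|x|\to\infty$. However, $\langle l(F(x)),F'(x)\rangle=2>|F'(x)|$ for all $x$, so no point is stationary.

The last two examples concern the two terms in Theorem 4.3(ii). They use $x^0=0$ and $\eta=1$, and rest on the following known lower bounds for deterministic methods.

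- **(L1)** [22, 23] There is $c>0$ such that, for all small $\varepsilon$ and in sufficiently high dimension, finding $x$ with $|\nabla f(x)|\le\varepsilon$ takes at least $c\varepsilon^{-1/2}$ evaluations of $(f,\nabla f)$ in the worst case. Here $f$ ranges over the convex functions with $1$-Lipschitz gradient and a minimizer in $B(0,1)$.
- **(L2)** [24] There are $\lambda,c>0$ and $\varepsilon_1\in(0,1)$ such that, for all large $n$, finding $a\in[0,1]^n$ with $|G(a)-a|_\infty\le\varepsilon_1$ takes at least $2^{cn}$ evaluations of $G$ in the worst case. Here $G$ ranges over the self-maps of $[0,1]^n$ that are $\lambda$-Lipschitz in the maximum norm.

**Example 5.3.** Take $f$ as in (L1), with minimizer $\hat x\in B(0,1)$. Let $m=1$, $\|\cdot\|=|\cdot|$, and $l\equiv2$. Put $F=f+\rho^2/2$, where $\rho(x)=\max\{0,|x|-2\}$. Then $F$ is $K$-convex and $v=-\nabla F$. Since $g(F(x))\ge F(x)-F(0)\ge(\rho(x)^2-1)/2$, hypothesis (H) holds with $R=5$ and $M=11$.

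Suppose that $|\nabla F(x)|\le\varepsilon$. If $|x|>2$, then

$$\varepsilon(|x|+1)\ge\langle\nabla F(x),x-\hat x\rangle\ge\rho(x)(|x|-1).$$

So $\rho(x)\le3\varepsilon$ in all cases, and $|\nabla f(x)|\le4\varepsilon$. By (L1), no deterministic method has a bound independent of $n$ with an exponent smaller than $1/2$.

**Example 5.4.** Take $G$ as in (L2). Let $m=n+1$, let $\|\cdot\|$ be the $\ell_1$-norm, and let $\pi$ be the projection onto $[0,1]^n$. With $\Lambda=1+3/\varepsilon_1$, put

$$F(x)=\big(x,\tfrac12|x|^2\big),\qquad l(y)=\Lambda\big(-G(\pi(y_1,\dots,y_n)),\ 1\big).$$

Every cone contains the last unit vector, so $F$ is $K$-convex. Since $g(F(x))\ge\Lambda|x|(|x|/2-\sqrt n)$, hypothesis (H) holds with $R,M=O(\sqrt m)$.

If $|v(x)|\le1$, Proposition 2.1 gives

$$\Lambda\,|x-G(\pi x)|_\infty\le2+|x|_\infty\le3+|x-G(\pi x)|_\infty.$$

Hence $|\pi x-G(\pi x)|_\infty\le|x-G(\pi x)|_\infty\le\varepsilon_1$. Each evaluation of the data needs at most one value of $G$. By (L2), every deterministic method needs at least $2^{c(m-1)}$ evaluations in the worst case, already for $\varepsilon=1$. Thus no bound polynomial in $m$, $R$, and $M$ exists.

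## 6. Conclusions

Once restarts are allowed, the common cone of [7] is unnecessary for $K$-quasiconvex problems. For $K$-convex problems with a bounded level set, the whole sequence of Algorithm C converges to a nondominated-like and locally nondominated solution, whatever cycles the structure contains. Under (H), with known constants, the optimal scalar order $\varepsilon^{-1/2}$ is attained after an initial cost independent of $n$ and $\varepsilon$.

These results concern the modified methods, and they do not settle whether Algorithm A itself converges under the hypotheses of [7, Theorem 4.2]. Successive iterates of our methods need not dominate one another. The exhaustive restart search is realistic only for few objectives. Theorems 4.1 and 4.2 remain valid for any other procedure that returns a point of $\operatorname{conv}Z$ satisfying (3.1), which leaves room for more practical fixed-point solvers.
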